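# Sharp Thresholds for Penalized Transductive Local Complexity and Their Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Local-complexity bounds for transductive learning compare the test and training disagreement of two classifiers $f$ and $g$, up to a fraction $1/K_0$ of their full-sample disagreement and a fixed point. For VC dimension $d$, training size $m$ and test size $u\ge m$, this fixed point has worst-case order $d\log(m/d)/m$. We ask whether the logarithm can be absorbed by a penalty difference $\Pi(g)-\Pi(f)$, where a single penalty, computed from the unlabeled full sample, must serve every $f$. The answer is yes for $K_0<2u/(u+m)$ and no for $K_0>2u/(u+m)$. The positive result holds for every binary class. Its remainder is the fixed point of the transductive complexity restricted to small regions of the sample, which is $\mathcal O(d/m)$ for VC classes. Consequently, for arbitrary labels, a penalized empirical minimizer has test error at most $3+2m/u+\varepsilon$ times the best full-sample error, plus $\mathcal O_\varepsilon((d+x)/m)$, with probability at least $1-2e^{-x}$. A Ramsey-type construction shows that the factor $3+2m/u$ is optimal for every limiting ratio $m/u\in(0,1]$. Below the factor $3$, the whole logarithm returns.

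## 1 Introduction

A transductive learner sees $n=m+u$ feature vectors and the labels of a random $m$ of them, and must predict the other $u$ labels [2]. Fast rates in this model come from localization [3, 4, 5]. The Sharper Transductive Local Complexity (STLC) bound of Yang [1, Theorem 4.2] has the following form for classification. Fix a classifier $f$, and let $D$ be the set on which $g$ disagrees with $f$. With probability at least $1-e^{-x}$, every $g$ in the class satisfies

$$\textsf{Test}(D)\le \textsf{Train}(D)+\frac{\textsf{Full}(D)}{K_0}+\mathcal O\Big(\textsf{Fixed Point}+\frac{x}{\min\{u,m\}}\Big).\tag{1.1}$$

For VC dimension $d$ and $u\ge m\ge d$, the fixed point is $\mathcal O(d\log(em/d)/m)$, whereas the realizable minimax rate is $d/m$ [5, 6]. The logarithm cannot be deleted from (1.1). The usual way around it is to replace empirical minimization by an aggregate of several predictors [9, 10, 13].

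The transductive protocol offers another option. The whole disagreement geometry of the class is known before any label is seen, so one can build a penalty from it, as in Vapnik's transductive structural risk minimization [2]. We ask whether some label-free function $\Pi$ gives, for every $f$,

$$\textsf{Test}(D)\le \textsf{Train}(D)+\frac{\textsf{Full}(D)}{K_0}+\Pi(g)-\Pi(f)+\mathcal O\Big(\frac{d+x}{m}\Big).\tag{1.2}$$

For one known $f$, a multiple of the distance to $f$ works. The difficulty is that the same $\Pi$ must work for all $f$, although its increments sum to zero around every cycle of classifiers.

We show that (1.2) is achievable for every VC class when $K_0<2u/n$, and fails for some classes when $K_0>2u/n$. The formal statements are Theorems 4.3, 5.1 and 5.2. For arbitrary labels, the corresponding penalized minimizer $\hat f$ satisfies

$$\textsf{Test Error of }\hat f\le\Big(3+\frac{2m}{u}+\varepsilon\Big)\,\textsf{Best Full-Sample Error}+\mathcal O_\varepsilon\Big(\frac{d+x}{m}\Big).\tag{1.3}$$

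Theorem 5.3 shows that no label-free penalty improves the factor $3+2m/u$. The optimal factor is therefore $5$ for a balanced split, and it decreases to $3$ as the test set grows. Related work is discussed in Section 4.2.

### 1.1 Notations

We write $[n]=\{1,\dots,n\}$ and identify subsets of $[n]$ with their indicators. The symbol $\triangle$ denotes symmetric difference, and $a_+=\max\{a,0\}$. The constant in $\mathcal O_\varepsilon$ depends only on $\varepsilon$.

## 2 Problem Setup of Transductive Learning

The full sample $(\mathbf x_i,y_i)_{i\in[n]}$ is fixed, with $y_i\in\{0,1\}$. The training index set $\bar Z$ is a uniform $m$-subset of $[n]$, and its complement $Z$ is the test set. Throughout, $u\ge m\ge2$, $p=u/n$ and $q=m/n$.

As in [1], $\mathcal L_n$, $\mathcal L_m$ and $\mathcal L_u$ denote averages over $[n]$, $\bar Z$ and $Z$, and $T_n(h)=\mathcal L_n(h^2)$. They satisfy

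$$\mathcal L_n=p\mathcal L_u+q\mathcal L_m,\qquad \mathcal L_n-\mathcal L_m=p(\mathcal L_u-\mathcal L_m).\tag{2.1}$$

We identify a binary class with its nonempty set of evaluation vectors $\mathcal F\subseteq\{0,1\}^n$. Put $D_{f,g}=\{i:f(i)\ne g(i)\}$, so that $T_n(D_{f,g})=\mathcal L_n(D_{f,g})$. The loss of $f$ is $\ell_f=D_{f,y}$, and $L^*=\min_{f\in\mathcal F}\mathcal L_n(\ell_f)$.

A *penalty* is a function $\mathrm{pen}:\mathcal F\to\mathbb R$. It may depend on all $n$ features and on $m$, but not on the labels or the split. A *penalized minimizer* is any

$$\hat f\in\arg\min_{f\in\mathcal F}\{\mathcal L_m(\ell_f)+\mathrm{pen}(f)\}.$$

## 3 Summary of Main Results

### 3.1 Basic Definitions

We need only one of the four transductive complexities in [1, Definition 3.2]:

$$\mathfrak R_m^-(\mathcal H)=\mathbb E\sup_{h\in\mathcal H}\{\mathcal L_n(h)-\mathcal L_m(h)\}.$$

A function $\psi\ge0$ is *sub-root* if it is nondecreasing and $\psi(r)/\sqrt r$ is nonincreasing [3]. If $\psi(r^\circ)=r^\circ>0$, then $\psi(r)\le\sqrt{rr^\circ}$ for $r\ge r^\circ$.

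**Definition 3.1 (Envelope localization).** For $f\in\mathcal F$, $A\subseteq[n]$ and $r>0$, let

$$\mathcal H_{f,A}(r)=\{D_{f,g}\cap A:\ g\in\mathcal F,\ T_n(D_{f,g})\le r\}.$$

We call $r^\circ$ an *envelope fixed point* of $\mathcal F$ if it is the positive fixed point of a sub-root function $\psi$ with

$$\psi(r)\ge\max_{f\in\mathcal F}\ \max_{|A|\le rn}\mathfrak R_m^-\big(\mathcal H_{f,A}(r)\big)\qquad\text{for all }r\ge r^\circ.\tag{3.1}$$

STLC localization corresponds to $A=[n]$. There each disagreement set is small, but together they may cover the sample. In (3.1) they are all restricted to one small region. The condition involves no labels.

### 3.2 Main Results

Theorem 4.1 constructs the penalty. Theorems 4.3 and 4.4 turn it into a local-complexity bound and a risk bound, both with remainder $\mathcal O_\varepsilon(r^\circ+(1+x)/m)$. Section 5 specializes them to VC classes and proves that their leading constants are optimal.

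**Table 1.** Worst-case remainders for VC dimension $d$. Constants may depend on $K_0$ and on the distance to the threshold.

| Result | Regime | Remainder |
|---|---|---|
| (1.1), Yang [1] | no penalty, $K_0>1$ | $(d\log(em/d)+x)/m$ |
| (1.2), Theorem 5.1 | $K_0<2u/n$ | $(d+x)/m$ |
| (1.2), Theorem 5.2(a) | any penalty, $K_0>2u/n$ | at least $d\log(m/d)/m$ |
| (1.3), Theorem 5.1 | factor above $3+2m/u$ | $(d+x)/m$ |
| (1.3), Theorem 5.3 | any penalty, factor below $3+2m/u$ | not $C(d)/m$ for any function $C$ |
| (1.3), Theorem 5.2(b) | any penalty, factor below $3$ | at least $d\log(m/d)/m$ |

## 4 Penalized Risk Bounds for Generic Transductive Classification

In this section $\mathcal F$ is any binary class, $r^\circ$ is an envelope fixed point, and $\varepsilon\in(0,1/4]$. We put

$$\lambda=\frac{\varepsilon}{100},\qquad a=\frac12-\varepsilon,\qquad R=\max\{mr^\circ,1\},\qquad \Gamma(x)=\frac{50R}{\lambda^5m}+\frac{x}{\lambda m}.$$

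### 4.1 Exponential Inequality for the Penalized Process

**Theorem 4.1 (One penalty for all reference classifiers).** There is a function $\pi:\mathcal F\to\mathbb R$, determined by $\mathcal F$, $m$, $\varepsilon$ and $r^\circ$, such that for every $f\in\mathcal F$ the variable

$$\Xi_f=\max_{g\in\mathcal F}\big\{a\mathcal L_n(D_{f,g})-\mathcal L_m(D_{f,g})-\pi(g)+\pi(f)\big\}$$

satisfies $\mathbb E\exp(\lambda m\,\Xi_f)\le\exp(50R/\lambda^4)$.

**Proof roadmap for Theorem 4.1.** Consider a walk on $\mathcal F$ that sees a fresh split before each step and earns $a\mathcal L_n(D_{f,g})-\mathcal L_m(D_{f,g})$ by moving from $f$ to $g$. A penalty exists if no strategy earns much per step in the long run.

- **Control one step.** Up to a fluctuation inside $D_{f,h}$, the reward is at most half the increase in distance from any point $h\in\{0,1\}^n$.
- **Double the number of steps.** This also doubles the error caused by a distant $h$.
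- **Move the reference point.** Replacing $h$ by the coordinatewise median of $h$ and the two endpoints of the walk preserves the increase in distance. This median is close to the walk, and a small subsample nearly determines it.

Alternating the last two operations has summable cost, so the one-step estimate extends to walks of any length. Appendix B.2 carries this out.

### 4.2 Comparison with earlier bounds

Envelope localization loses at most a constant factor and a term $\mathcal O(1/m)$ against STLC.

**Proposition 4.2.** Let $r_{u,m}$ be the fixed point of a sub-root function $\psi_{u,m}$ with $\psi_{u,m}(r)\ge\mathfrak R_m^-(\mathcal H_{f,[n]}(r))$ for all $f\in\mathcal F$ and $r\ge r_{u,m}$. Then $\mathcal F$ has an envelope fixed point $r^\circ\le2r_{u,m}+2/m$.

It is known that VC bounds improve inside a fixed small region. Giné and Koltchinskii [14] use the envelope of the localized class, and Simon [9] and Hanneke [10] use the error region of another classifier. Zhivotovskiy and Hanneke [15] give refined bounds for unpenalized minimization. In the inductive model the logarithm is unavoidable in the worst case for empirical minimization, and even for all proper learners [7, 8]. See [12] for the agnostic case.

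The closest earlier result that we know is due to Asilis, Devic, Dughmi, Sharan and Teng [11]. For realizable learning with a known marginal, they obtain an optimal randomized learner by regularizing over *distributions* on the class. Our penalty acts on individual classifiers, gives a uniform deviation inequality, and covers arbitrary labels.

Learners of unrestricted form can do better than (1.3). Mathiasen, Qian and Zhivotovskiy [13] attain the optimal inductive agnostic rate, with leading constant one, by aggregation. Our results determine how much of that improvement a single penalized minimization can deliver.

Our proofs borrow the swap-walk entropy estimate from [1, 18], offset processes from [16], and the construction of a sub-eigenvector from a growth bound from nonlinear Perron–Frobenius theory [17].

### 4.3 Penalized Local-Complexity Bound

**Theorem 4.3.** Put $K_0=\dfrac{2u}{(1+2\varepsilon)n}$ and $\Pi=\pi/p$. For every $f\in\mathcal F$ and $x>0$, with probability at least $1-e^{-x}$, every $g\in\mathcal F$ satisfies

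$$\mathcal L_u(D_{f,g})\le\mathcal L_m(D_{f,g})+\frac{T_n(D_{f,g})}{K_0}+\Pi(g)-\Pi(f)+2\Gamma(x).$$

*Proof.* By Theorem 4.1 and Markov's inequality, $\Xi_f\le\Gamma(x)$ with probability at least $1-e^{-x}$. Divide by $p\ge1/2$ and use (2.1). ∎

### 4.4 Risk Bound for Arbitrary Labels

**Theorem 4.4.** Put $\mathrm{pen}=\pi/(1-aq)$. For all labels and every $x>0$, with probability at least $1-2e^{-x}$, every penalized minimizer satisfies

$$\mathcal L_u(\ell_{\hat f})\le\Big(3+\frac{2m}{u}+33\varepsilon\Big)L^*+24\,\Gamma(x).$$

**Proof roadmap for Theorem 4.4.** We apply Theorem 4.1 at a full-sample minimizer, after averaging over the training indices inside its error set. This averaging makes uniform convergence on the error set unnecessary. The scaling $1/(1-aq)$ lets empirical optimality remove the training disagreement and the penalty together. The details are in Appendix B.3.

## 5 Applications

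### 5.1 Classes of Finite VC Dimension

**Theorem 5.1 (Logarithm-free bounds).** A class of VC dimension at most $d$, where $d\ge1$, has an envelope fixed point $r^\circ\le Cd/m$. Hence Theorems 4.3 and 4.4 hold with

$$\Gamma(x)\le C'\Big(\frac{d}{\varepsilon^5m}+\frac{x}{\varepsilon m}\Big).$$

Here $C$ and $C'$ are absolute constants.

*Proof.* Let $|A|\le rn$. The class $\mathcal H_{f,A}(r)$ has VC dimension at most $d$. In (A.3), only the $M$ sampled indices that fall in $A$ contribute, and $\mathbb EM\le mr$. By (A.4), $\mathfrak R_m^-(\mathcal H_{f,A}(r))\le2C_0\sqrt{dr/m}$. This majorant has fixed point $4C_0^2d/m$. ∎

For $d\ge2$, the order $(d+x)/m$ is necessary for every learner, even when $L^*=0$ [6].

### 5.2 Optimality of the Constants

**Theorem 5.2 (Return of the logarithm).** For each $\varepsilon\in(0,1/4]$ there is $M_\varepsilon$ such that, whenever $d\ge1$ and $u\ge m\ge M_\varepsilon d$, some class of VC dimension at most $d$ has both properties below. Put $\beta=\varepsilon d\log(m/d)/(128m)$.

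(a) If $K_0\ge\dfrac{2u}{(1-2\varepsilon)n}$, then for every $\Pi:\mathcal F\to\mathbb R$ there is $f\in\mathcal F$ with

$$\mathbb E\max_g\Big\{\mathcal L_u(D_{f,g})-\mathcal L_m(D_{f,g})-\frac{T_n(D_{f,g})}{K_0}-\Pi(g)+\Pi(f)\Big\}\ge\beta.$$

(b) For every penalty and tie-breaking rule, there are labels with $\mathbb E\mathcal L_u(\ell_{\hat f})\ge(3-\varepsilon)L^*+\beta$.

**Theorem 5.3 (Optimality of $3+2m/u$).** Fix $p_0\in[1/2,1)$, put $q_0=1-p_0$, and let $0\le\kappa<3+2q_0/p_0$. There is $d=d(\kappa,p_0)$ with the following property. Let $C>0$, and let $n\to\infty$ with $u/n\to p_0$. For all large $n$, there is a class of VC dimension at most $d$ such that every penalty admits labels for which, with probability at least $9/10$, all penalized minimizers satisfy

$$\mathcal L_u(\ell_{\hat f})>\kappa L^*+\frac Cm.$$

**Proof roadmap for Theorems 5.2 and 5.3.** The classifiers are unions of equal blocks. A block whose labels are almost half ones looks worse in training than a block that the training set misses. Choosing a wrong block triples the error. Choosing a *missed* block costs $3+2m/u$, because all its points are test points. A penalty can avoid the extra cost by favoring one default block. For Theorem 5.3, Ramsey's theorem produces a class in which defaults cannot be supplied everywhere. The proofs are in Appendices B.4 and B.5.

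## 6 Conclusion

One label-free penalty replaces second-moment localization by localization to a small region of the sample. For VC classes this removes the logarithm from the local-complexity bound, up to the sharp threshold $K_0=2u/n$. The optimal approximation factor for penalized minimization with a logarithm-free remainder is $3+2m/u$.

## Appendix A. Mathematical Tools

**Swap-walk entropy.** Let $Z'$ arise from $Z$ by exchanging a uniform test index with a uniform training index. For every function $F$ of the split and every $\gamma\ge0$,

$$\mathrm{Ent}(e^{\gamma F})\le m\gamma^2\,\mathbb E\big[e^{\gamma F(Z)}(F(Z)-F(Z'))_+^2\big],\tag{A.1}$$

where $\mathrm{Ent}(G)=\mathbb E[G\log G]-\mathbb EG\log\mathbb EG$. This is [1, Theorem C.1 and Lemma C.2] applied to $\bar Z$, and it rests on [18].

**Counts.** If $W$ is a uniform $s$-subset of $[n]$ and $z\ge0$, then

$$\mathbb E(1+z)^{|W\cap A|}=\sum_{B\subseteq A}z^{|B|}\Pr[B\subseteq W]\le\exp(zs|A|/n).\tag{A.2}$$

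**Rademacher bounds.** For independent uniform indices $Y_i\in[n]$ and independent Rademacher signs $\sigma_i$, [1, Theorem A.4] gives

$$\mathfrak R_m^-(\mathcal H)\le\frac2m\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\sigma_ih(Y_i).\tag{A.3}$$

If $\mathcal V\subseteq\{0,1\}^M$ has VC dimension at most $d$, chaining [19, Chapter 13] gives an absolute constant $C_0$ with

$$\mathbb E\max_{v\in\mathcal V}\sum_{i=1}^M\sigma_iv_i\le C_0\sqrt{dM}.\tag{A.4}$$

**Ramsey's theorem [20].** For all $t,s,c$ there is $S$ such that every $c$-coloring of the $t$-subsets of $[S]$ is constant on the $t$-subsets of some $s$-set.

## Appendix B. Detailed Proofs

For $B\subseteq[n]$, write

$$\rho(B)=m|B|/n,\qquad N(B)=|B\cap\bar Z|,\qquad X(B)=\rho(B)-N(B).$$

Then $\rho(f,g)=\rho(D_{f,g})$ is a metric on $\{0,1\}^n$ of diameter $m$. For $f\in\mathcal F$, define

$$\Phi_{f,A,\eta}=\max_{g\in\mathcal F}\{X(D_{f,g}\cap A)-\eta\rho(f,g)\}.$$

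### B.1 Estimates Inside a Fixed Region

**Lemma B.1.** Let $F=\max_j\{c_j-N(B_j)\}$ be a finite maximum, with constants $c_j$ and sets $B_j\subseteq A$. Then $\log\mathbb Ee^{\gamma(F-\mathbb EF)}\le2\gamma^2\rho(A)$ for $\gamma\ge0$, and $\operatorname{Var}F\le4\rho(A)$.

*Proof.* A swap lowers $F$ by at most one, and it lowers $F$ only if the new training index lies in $A$. Given $Z$, this has probability at most $|A|/u\le2\rho(A)/m$. By (A.1), the derivative of $\gamma^{-1}\log\mathbb Ee^{\gamma F}$ is at most $2\rho(A)$. Integration gives the first claim, and expansion at $\gamma=0$ gives the second. ∎

**Lemma B.2.** For all $f\in\mathcal F$, $A\subseteq[n]$ and $\eta\in(0,1]$, we have $\mathbb E\Phi_{f,A,\eta}\le\eta\rho(A)+10R/\eta$.

*Proof.* Put $s=\max\{\rho(A),64R/\eta^2\}$ and

$$Y_j=\max\{X(D_{f,g}\cap A):\rho(f,g)\le4^js\}\ge0.$$

Condition (3.1) at radius $4^js/m$ gives $\mathbb EY_j\le2^j\sqrt{sR}\le2^j\eta s/8$. Splitting $\mathcal F$ into shells gives

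$$\Phi_{f,A,\eta}\le Y_0+\sum_{j\ge1}(Y_j-4^{j-1}\eta s)_+.$$

For $j\ge1$, we have $4^{j-1}\eta s-\mathbb EY_j\ge\frac3{16}4^j\eta s$. Since $(y-t)_+\le y^2/(4t)$ and $\operatorname{Var}Y_j\le4s$, the $j$th summand has mean at most $\frac{16}{3\eta}4^{-j}$. Thus $\mathbb E\Phi_{f,A,\eta}\le\eta s/8+2/\eta\le\eta\rho(A)+10R/\eta$. ∎

**Lemma B.3 (Random representatives).** Fix $f\in\mathcal F$, $A\subseteq[n]$ and $\tau,\xi\in(0,1]$. Let $W$ be a uniform subset of $[n]$ of size $s=\lceil\tau m\rceil$. For $g\in\mathcal F$, let $g^W$ be the member of $\mathcal F$ nearest to $f$ among those that agree with $g$ on $W\cap A$, with ties broken by a fixed order. Then

$$\mathbb E\,|\{g^W:g\in\mathcal F\}|\le e^{1+\tau\rho(A)},$$

and every $g\in\mathcal F$ satisfies

$$\mathbb E\rho(D_{g,g^W}\cap A)\le\frac\xi2\rho(A)+\xi\rho(f,g)+\frac{80R}{\tau^2\xi}.$$

*Proof.* There are at most $2^{|W\cap A|}$ representatives, so (A.2) gives the first bound.

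For the second, realize $W$ as a uniform $s$-subset of $\bar Z$. The set $B=D_{g,g^W}\cap A$ is determined by $W$ and disjoint from it. Therefore

$$\mathbb E[X(B)\mid W]=|B|\Big(\frac mn-\frac{m-s}{n-s}\Big)=\rho(B)\,\frac sm\,\frac u{n-s}\ge\frac\tau2\rho(B).$$

Since $\rho(f,g^W)\le\rho(f,g)$, we have $\rho(g,g^W)\le2\rho(f,g)$. Hence $X(B)\le\Phi_{g,A,\eta}+2\eta\rho(f,g)$. Take expectations and apply Lemma B.2 with $\eta=\tau\xi/4$. ∎

**Proof of Proposition 4.2.** Given $\bar Z\cap A$, the remaining training indices are uniform outside $A$. For any fixed $D$, the conditional mean of $X(D\setminus A)$ is therefore $-wX(A)$ for some $w\in[0,1]$. It follows that

$$X(D\cap A)\le\mathbb E[X(D)\mid\bar Z\cap A]+|X(A)|.$$

Maximize over $D\in\mathcal H_{f,[n]}(r)$, take expectations, and use $\mathbb E|X(A)|\le\sqrt{\rho(A)}$. This shows that the sub-root function $\psi_{u,m}(r)+\sqrt{r/m}$ satisfies the inequality in (3.1) for $r\ge r_{u,m}$. Its fixed point lies between $r_{u,m}$ and $(\sqrt{r_{u,m}}+m^{-1/2})^2\le2r_{u,m}+2/m$. ∎

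### B.2 Proof of Theorem 4.1

*Proof outline.* We bound the iterates of a nonlinear operator, then sum them to obtain the penalty.

For $\alpha\ge0$ and $V:\mathcal F\to(0,\infty)$, define

$$\mathsf S_\alpha V(f)=\mathbb E\max_{g\in\mathcal F}\Big[\exp\big\{\lambda X(D_{f,g})-\lambda(\tfrac12+\alpha)\rho(f,g)\big\}\,V(g)\Big].$$

This operator and its iterates are monotone, positively homogeneous and subadditive in $V$, and nonincreasing in $\alpha$. For every $h\in\{0,1\}^n$ and $\eta\ge0$,

$$\mathsf S_{\alpha+\eta}^t\big[e^{\lambda\eta\rho(h,\cdot)}V\big]\le e^{\lambda\eta\rho(h,\cdot)}\,\mathsf S_\alpha^tV.\tag{B.1}$$

For $t=1$ this follows from $\rho(h,g)\le\rho(h,f)+\rho(f,g)$, and monotonicity gives the induction step.

Put $V_h=e^{-\lambda\rho(h,\cdot)/2}$. Let $\mathsf P(t,\alpha,\eta,\mu)$ denote the statement

$$\mathsf S_\alpha^tV_h(f)\le e^{\lambda(\eta\rho(f,h)+\mu)}\,V_h(f)\qquad\text{for all }f\in\mathcal F,\ h\in\{0,1\}^n.$$

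*Step 1. One step.* Fix $f$ and $h$, and write $A=D_{f,h}$ and $D=D_{f,g}$. Then

$$\rho(h,g)-\rho(h,f)=\rho(D\setminus A)-\rho(D\cap A).\tag{B.2}$$

Because $X(D\setminus A)\le\rho(D\setminus A)$, we obtain

$$X(D)-\tfrac12\rho(D)-\tfrac12\big(\rho(h,g)-\rho(h,f)\big)=X(D)-\rho(D\setminus A)\le X(D\cap A).$$

Thus $\mathsf S_\lambda V_h(f)\le V_h(f)\,\mathbb Ee^{\lambda\Phi_{f,A,\lambda}}$. Lemmas B.1 and B.2 now give $\mathsf P(1,\lambda,3\lambda,10R/\lambda)$.

*Step 2. Doubling.* If $\mathsf P(t,\alpha,\eta,\mu)$ holds, then (B.1) gives

$$\mathsf S_{\alpha+\eta}^{2t}V_h\le e^{\lambda\mu}\,\mathsf S_{\alpha+\eta}^t\big[e^{\lambda\eta\rho(h,\cdot)}V_h\big]\le e^{2\lambda(\eta\rho(h,\cdot)+\mu)}V_h.$$

Hence $\mathsf P(2t,\alpha+\eta,2\eta,2\mu)$ holds.

*Step 3. Moving the reference point.* We claim that, for $\xi\in(0,1]$,

$$\mathsf P(t,\alpha,\eta,\mu)\ \Longrightarrow\ \mathsf P\Big(t,\ \alpha+\eta+\xi,\ \xi,\ \mu+\frac{321R}{\lambda^2\xi^3}\Big).\tag{B.3}$$

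Fix $f$ and $h$, and put $A=D_{f,h}$. Let $k(g)$ be the vector equal to $g$ on $A$ and to $f$ elsewhere. It is the coordinatewise median of $f,g,h$. By (B.2),

$$\frac{V_h(g)}{V_h(f)}=\frac{V_{k(g)}(g)}{V_{k(g)}(f)}.$$

Apply Lemma B.3 with $\tau=\lambda\xi/2$. Put

$$\mathcal K_W=\{k(g^W):g\in\mathcal F\},\qquad \delta_W(g)=\rho(D_{g,g^W}\cap A).$$

The point $k(g^W)$ is at distance $\delta_W(g)$ from $k(g)$, and at distance at most $\rho(f,g^W)\le\rho(f,g)$ from $f$. With $U_k=e^{-\lambda\eta\rho(f,k)}V_k/V_k(f)$, these two facts give

$$\frac{V_h(g)}{V_h(f)}\le e^{\lambda\delta_W(g)+\lambda\eta\rho(f,g)}\sum_{k\in\mathcal K_W}U_k(g).$$

Take logarithms, average over $W$, and apply Jensen's inequality and Lemma B.3. For every $g\in\mathcal F$, this yields

$$\frac{V_h(g)}{V_h(f)}\le\exp\Big\{\lambda\Big(\frac\xi2\rho(A)+\frac{320R}{\lambda^2\xi^3}\Big)\Big\}\;e^{\lambda(\eta+\xi)\rho(f,g)}\;\mathbb E_W\sum_{k\in\mathcal K_W}U_k(g).$$

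Regard both sides as functions of $g$, apply $\mathsf S^t_{\alpha+\eta+\xi}$, and evaluate at $f$. Inequality (B.1), centered at $f$, removes the factor $e^{\lambda(\eta+\xi)\rho(f,\cdot)}$ and leaves $\mathsf S_\alpha^t$. The hypothesis gives $\mathsf S_\alpha^tU_k(f)\le e^{\lambda\mu}$ for each $k$. By subadditivity and homogeneity,

$$\frac{\mathsf S^t_{\alpha+\eta+\xi}V_h(f)}{V_h(f)}\le\exp\Big\{\lambda\Big(\frac\xi2\rho(A)+\frac{320R}{\lambda^2\xi^3}+\mu\Big)\Big\}\;\mathbb E|\mathcal K_W|.$$

Since $\mathbb E|\mathcal K_W|\le e^{1+\lambda\xi\rho(A)/2}$ and $1/\lambda\le R/(\lambda^2\xi^3)$, this proves (B.3).

*Step 4. Iteration.* Put $\eta_j=3\lambda(7/8)^j$. Starting from Step 1, apply Step 2 and then (B.3) with $\xi=\eta_{j+1}$, and repeat. We obtain $\mathsf P(2^j,\alpha_j,\eta_j,\mu_j)$ for all $j$, where $\alpha_0=\lambda$, $\mu_0=10R/\lambda$, and

$$\alpha_{j+1}=\alpha_j+3\eta_j+\eta_{j+1},\qquad \mu_{j+1}=2\mu_j+\frac{321R}{\lambda^2\eta_{j+1}^3}.$$

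Since $\sum_j\eta_j=24\lambda$, we have $\alpha_j\le97\lambda\le\varepsilon$. Since $(8/7)^3/2<3/4$,

$$\frac{\mu_j}{2^j}\le\frac{10R}\lambda+\frac{321R}{27\lambda^5}\sum_{i\ge1}\Big(\frac34\Big)^i\le\frac{46R}{\lambda^5}.$$

*Step 5. The penalty.* Let $t$ be the least power of two with $t\ge m$, and put $\Lambda=\exp(50R/\lambda^4)$. For any $h$, we have $V_h\le\mathbf 1\le e^{\lambda m/2}V_h$. Step 4 therefore gives

$$\mathsf S_\varepsilon^t\mathbf 1\le\exp(\lambda m+46tR/\lambda^4)\le\Lambda^t.$$

Define

$$V=\sum_{s=0}^{t-1}\Lambda^{-s}\mathsf S_\varepsilon^s\mathbf 1,\qquad \pi=-\frac{\log V}{\lambda m}.$$

Subadditivity gives $\mathsf S_\varepsilon V\le\Lambda(V-\mathbf 1+\Lambda^{-t}\mathsf S_\varepsilon^t\mathbf 1)\le\Lambda V$. Finally, $\mathbb Ee^{\lambda m\Xi_f}=\mathsf S_\varepsilon V(f)/V(f)\le\Lambda$. ∎

### B.3 Proof of Theorem 4.4

*Proof outline.* We intersect two events, then bound the errors of $\hat f$ outside and inside the error set of a full-sample minimizer.

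*Step 1. The two events.* Let $f$ attain $L^*$, and let $E=\ell_f$ be its error set. By Jensen's inequality, $\mathbb E[\Xi_f\mid\bar Z\setminus E]$ obeys the exponential bound of Theorem 4.1. It is therefore at most $\Gamma(x)$ with probability at least $1-e^{-x}$.

Given $\bar Z\setminus E$, the set $\bar Z\cap E$ is a uniform subset of $E$ of known size. On the event above, every $g\in\mathcal F$ thus satisfies

$$a\mathcal L_n(D)\le\mathcal L_m(D\setminus E)+w\mathcal L_m(E)+\pi(g)-\pi(f)+\Gamma(x),\tag{B.4}$$

where $D=D_{f,g}$ and $w=|D\cap E|/|E|$. We take $w=0$ if $E$ is empty.

By (A.2) and $e^\lambda-1\le\lambda+\lambda^2$, with probability at least $1-e^{-x}$ we also have

$$\mathcal L_m(E)\le\bar L:=(1+\lambda)L^*+\frac{x}{\lambda m}.$$

*Step 2. Empirical optimality.* Take $g=\hat f$, whose error set is $D\triangle E$. Optimality gives

$$\mathcal L_m(D\setminus E)+\mathrm{pen}(\hat f)-\mathrm{pen}(f)\le\mathcal L_m(E).$$

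Substitute $\mathcal L_n(D)=p\mathcal L_u(D\setminus E)+q\mathcal L_m(D\setminus E)+wL^*$ and $\pi=(1-aq)\,\mathrm{pen}$ into (B.4). We obtain

$$ap\,\mathcal L_u(D\setminus E)\le(1-aq)\bar L+w(\bar L-aL^*)+\Gamma(x).$$

In addition, $p\mathcal L_u(E\setminus D)\le\mathcal L_n(E\setminus D)=(1-w)L^*$. Adding the two parts gives

$$ap\,\mathcal L_u(\ell_{\hat f})\le(1-aq)\bar L+aL^*+w(\bar L-2aL^*)+\Gamma(x).$$

*Step 3. Constants.* The right side is largest at $w=1$, so

$$ap\,\mathcal L_u(\ell_{\hat f})\le(2-aq-a)L^*+2\lambda L^*+3\Gamma(x).$$

To conclude, use $ap\ge1/8$, $16\lambda\le\varepsilon$, and

$$\frac{2-aq-a}{ap}=\frac{3-q}p+\frac{4\varepsilon}{ap}\le3+\frac{2m}u+32\varepsilon.\qquad∎$$

### B.4 Proof of Theorem 5.2

*Proof outline.* We use a product of $d$ classes of disjoint blocks, in which many blocks receive no training point. All limits are as $m/d\to\infty$, uniformly in $d$ and in $u\ge m$.

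*Step 1. The class.* Put

$$b=\Big\lceil\frac{n\log(m/d)}{16m}\Big\rceil,\qquad k=\frac{mb}n,\qquad J=\Big\lfloor\frac m{dk}\Big\rfloor.$$

Eventually $\frac1{16}\log(m/d)\le k\le\frac18\log(m/d)$. Arrange $dJ$ disjoint blocks of size $b$ in $d$ rows of $J$ blocks. Let $\mathcal F$ consist of the unions of one block from each row. Its VC dimension is at most $d$.

The training set misses a given block with probability

$$\prod_{i=0}^{m-1}\Big(1-\frac b{n-i}\Big)\ge\Big(1-\frac{2k}m\Big)^m\ge e^{-4k}\ge\sqrt{d/m}.$$

These events are pairwise negatively correlated, because $1-2z\le(1-z)^2$. Let $M$ count the missed blocks among $J-1$ specified blocks. Then $\mathbb EM\to\infty$ and $\operatorname{Var}M\le\mathbb EM$, so $M\to\infty$ in probability.

*Step 2. Part (a).* Let $f$ maximize $\Pi$. Form $g$ by replacing the block of $f$ with a different, missed block in every row where one exists. By (2.1), the expression in (a) is at least

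$$\frac1{pm}\Big[\big(\tfrac12+\varepsilon\big)\rho(f,g)-N(D_{f,g})\Big].$$

Its mean is at least $\frac{dk}{pm}[(1+2\varepsilon)(1-o(1))-1]\ge\varepsilon dk/m\ge\beta$.

*Step 3. Part (b).* Put $\xi=\varepsilon/16$ and $b_1=\lfloor(\frac12-\xi)b\rfloor$. In each row $i$, choose an independent uniform block $I_i$ and label its first $b_1$ points one. All other labels are zero.

Let $c_{ij}$ be the number of training zeros minus the number of training ones in block $j$ of row $i$. A penalized minimizer minimizes the total cost $c$ of its blocks plus $m\cdot\mathrm{pen}$. The variable $c_{iI_i}$ has mean at least $2\xi k$ and variance at most $k$, so it is positive with probability $1-o(1)$.

Fix $i$, and obtain the array $c'$ by replacing $c_{iI_i}$ with zero. If $c_{iI_i}>0$ and $\hat f$ uses $I_i$, then every minimizer for $c'$ uses $I_i$. The blocks of row $i$ are exchangeable, so given $c'$, the index $I_i$ is uniform on the $1+M$ zeros of that row. Hence

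$$\Pr[\hat f\text{ uses }I_i]\le o(1)+\mathbb E\frac1{1+M}=o(1).$$

A row contributes $b-b_1$ full-sample errors if $I_i$ is used, and $b+b_1$ otherwise. Some fixed labeling therefore satisfies

$$\mathbb E\mathcal L_n(\ell_{\hat f})-(3-\varepsilon)L^*\ge\frac{dk}m\Big(\frac\varepsilon2-4\xi-o(1)\Big)\ge\beta.$$

Finally,

$$\mathbb E[\mathcal L_m(\ell_{\hat f})+\mathrm{pen}(\hat f)]\le\min_f[\mathcal L_n(\ell_f)+\mathrm{pen}(f)]\le\mathbb E[\mathcal L_n(\ell_{\hat f})+\mathrm{pen}(\hat f)].$$

By (2.1), this implies $\mathbb E\mathcal L_u(\ell_{\hat f})\ge\mathbb E\mathcal L_n(\ell_{\hat f})$. ∎

### B.5 Proof of Theorem 5.3

In a $t$-uniform hypergraph, a *star* is a nonempty family consisting of all edges that contain a given $(t-1)$-set, its *kernel*. A function $\theta$ on the edges is *Lipschitz* if $|\theta(e)-\theta(e')|\le|e\triangle e'|$. Given $\zeta>0$ and $L\ge2$, call a star *flat* if at least $L$ of its edges have value within $\zeta$ of the minimum of $\theta$ on that star.

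**Lemma B.4.** For every integer $d>4/\zeta$ and every $L\ge2$, there is a finite $d$-uniform hypergraph on which every Lipschitz function has a flat star.

*Proof.* We construct $t$-uniform hypergraphs $H_t$ such that every Lipschitz function without a flat star has oscillation at least $t\zeta/2$ on some star. A Lipschitz function has oscillation at most $2$ on a star, so $H_d$ proves the lemma. For $H_1$, take $L$ singletons.

Suppose that $H_t$ has $s$ vertices, and let $S$ be large. On each $s$-subset $I\subseteq[S]$, place a copy $H_t^I$ of $H_t$, and attach $L|H_t|$ new vertices to $I$. The edges of $H_{t+1}$ are the sets $e\cup\{w\}$ with $e\in H_t^I$ and $w$ attached to $I$.

Let $\theta$ be Lipschitz on $H_{t+1}$ with no flat star. For a $t$-subset $e\subseteq[S]$, let $\mu(e)$ be the minimum of $\theta$ on the star with kernel $e$. These values lie in an interval of length $2(t+1)$. Cut it into $\lceil4(t+1)/\zeta\rceil$ pieces of length at most $\zeta/2$, and color $e$ by the piece containing $\mu(e)$. Use one more color when $e$ is not a kernel. The number of colors does not depend on $S$ or $\theta$. For large $S$, Ramsey's theorem gives $I$ such that $\mu$ varies by at most $\zeta/2$ on $H_t^I$.

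For each $e\in H_t^I$, fewer than $L$ vertices $w$ satisfy $\theta(e\cup\{w\})\le\mu(e)+\zeta$. Hence some $w$ attached to $I$ satisfies $\theta(e\cup\{w\})>\mu(e)+\zeta$ for all $e\in H_t^I$.

Adding $w$ turns each star of $H_t^I$ into a full star of $H_{t+1}$. So $e\mapsto\theta(e\cup\{w\})$ is Lipschitz and has no flat star. By induction, there are $e,e'\in H_t^I$ with $\theta(e\cup\{w\})-\theta(e'\cup\{w\})\ge t\zeta/2$. Therefore

$$\theta(e\cup\{w\})-\mu(e)\ge\frac{t\zeta}2+\theta(e'\cup\{w\})-\mu(e')-\frac\zeta2\ge\frac{(t+1)\zeta}2.\qquad∎$$

**Proof of Theorem 5.3.** *Proof outline.* A penalty that is not Lipschitz fails on realizable labels. A Lipschitz penalty has a flat star, where the minimizer either selects an almost missed block or does at least as badly.

*Step 1. The class.* Since $\kappa<1+2/p_0$, we can choose $\xi\in(0,1/2)$ with

$$1+p_0/2-\xi>\kappa p_0(\tfrac12+\xi).\tag{B.5}$$

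Put $\zeta=\xi q_0$ and fix $d>4/\zeta$. For a large integer $b$, apply Lemma B.4 with $L=1+\lceil bp_0^{-b}\rceil$. Replace each vertex by a block of $b$ points, and each edge by the union of its $d$ blocks. This class has VC dimension at most $d$. Pad the sample to size $n$ with points on which all classifiers and labels vanish.

For fixed $b$ and $n\to\infty$, the split of the block points converges in total variation to independent assignments with training probability $q_0$. We work in this limit. Below, $o(\cdot)$ refers to $b\to\infty$ and is uniform over penalties. Put $\theta=m\cdot\mathrm{pen}/b$.

*Step 2. Penalties that are not Lipschitz.* Suppose that $\theta(e)>\theta(e')+|e\triangle e'|$, and label the sample by $e$. Then $L^*=0$, but $e$ is never a minimizer. Every minimizer omits a block of $e$, so it makes at least $(p_0-o(1))b$ test errors with probability $1-o(1)$. This suffices for large $b$.

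*Step 3. Lipschitz penalties.* Take a flat star with kernel $K$, and let $K\cup\{v_1\},\dots,K\cup\{v_L\}$ be within $\zeta$ of its minimum. Give label one to the blocks of $K$ and to $\lfloor(\frac12-\xi)b\rfloor$ points of $v_1$. Give label zero to all other points. Then $nL^*\le(\frac12+\xi)b+1$.

The following events have probability $1-o(1)$.

1. One of $v_2,\dots,v_L$ contains no training point.
2. Each block of $K$, and each of the two label classes in $v_1$, has training fraction $q_0+o(1)$.
3. No minimizer contains an all-zero block with more than $z=q_0b+b^{2/3}$ training points.

The first fails with probability at most $e^{-b}$, and the second follows from Chebyshev's inequality.

For the third, let $N_v\sim\mathrm{Bin}(b,q_0)$ be the training count of an all-zero block $v$. There is a threshold $\vartheta_v\in[-\infty,\infty]$, determined by the other blocks, such that all minimizers contain $v$ if $N_v<\vartheta_v$, and none does if $N_v>\vartheta_v$. At most $d$ of the events $\{N_v\le z<\vartheta_v\}$ occur together. Put $\delta=\Pr[N_v>z]=o(1)$. Independence gives $\sum_v\Pr[\vartheta_v>z]\le d/(1-\delta)$. The third event thus fails with probability at most $d\delta/(1-\delta)$.

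*Step 4. Test errors.* On these events, $K\cup\{v_1\}$ has $(2\xi q_0-o(1))b>\zeta b$ more training errors than the edge with the missed block. So it is not a minimizer. Two cases remain.

- The minimizer is another edge $K\cup\{v\}$ of the star. Comparison with the missed block gives $N_v\le\zeta b$. It makes at least $(1-\zeta)b+p_0(\frac12-\xi)b-o(b)$ test errors.
- The minimizer lies outside the star. It omits a block of $K$, contains an all-zero block, and errs on one label class of $v_1$. It makes at least $p_0(\frac52-\xi)b-o(b)$ test errors.

Since $p_0\ge1/2$, both counts are at least $(1+p_0/2-\xi-o(1))b$. By (B.5), they exceed $\kappa p_0nL^*$ by a positive multiple of $b$. Choose $b$ so that this excess is larger than $Cp_0/q_0+1$ and the failure probability is below $1/20$. Letting $n\to\infty$ and dividing by $u$ proves the theorem. ∎

## Appendix C. More Discussions

### Limitations and future work

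The results concern binary classes and $u\ge m$. The benchmark in Theorem 4.4 is the best full-sample error, not the split-dependent test oracle used in [1]. The penalty depends on $m$. It is given by a finite recursion, but we do not claim that it can be computed efficiently.

We have not optimized the factor $\varepsilon^{-5}$, and we do not treat the behavior exactly at the two thresholds. For factors between $3$ and $3+2m/u$, Theorem 5.3 shows that $m$ times the best remainder is unbounded. Its rate of growth remains open.
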